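# CVaR-BASED MINIMAX REGRET OPTIMIZATION OVER MIXTURES OF SHIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimax regret optimization (MRO) with the expected risk protects against every mixture of the listed test distributions. This paper asks which mixtures must be added to the list when risk is measured by the conditional value at risk (CVaR). We find the sharp constant for the regret that the list alone can miss. We then show that mixtures of two distributions always suffice, which gives a generalization bound over the whole convex hull. The main theorem determines how far this goes: among continuous law-invariant coherent risk measures, mixtures of two suffice exactly for the mean–CVaR combinations and the expectiles.

**Keywords:** Minimax regret optimization; conditional value at risk; distribution shift; mixture; expectile

**2010 MR Subject Classification:** 62C20; 68Q32; 91B30

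## 1 Introduction

A learner preparing for distribution shift usually lists several possible test distributions, while the population met in deployment is often a blend of them. Minimax regret optimization (MRO) [1] minimizes the largest regret over such a list. For the expected risk, blends cause no difficulty. The regret is convex in the distribution, so a guarantee on the list extends to all its mixtures, see e.g. [2].

Tao and Deng [3] recently replaced the expected risk by the conditional value at risk (CVaR) [4] and proved a regret bound that is uniform over a finite list. CVaR regret also appears in portfolio selection with several expert priors [5]. Zhu and Fukushima [6] treat the worst-case CVaR itself over mixtures, and Besbes and Rieger [7] reduce the worst-case regret of a risk-averse newsvendor to two-point demand laws. However, CVaR regret is a difference of two concave functions of the distribution. As far as we know, its behavior between the listed distributions has not been determined.

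A separate line of work classifies coherent risk measures by their behavior under mixing. Under a continuity condition, the expectiles are the only ones with convex level sets [8–10]. The mean–CVaR combinations are characterized as coherent Bayes risks in [11], and the larger class of optimized certainty equivalents is axiomatized in [12]. Concavity under mixing is studied in [13]. These results reach the two families through different axioms.

This paper asks how many listed distributions must be mixed to attain the worst regret over the convex hull. We obtain three answers.

1. For CVaR, one is not enough. With losses in $[0,M]$ and density ratios in $[b,B]$, the list can miss a regret of $M(\sqrt B-\sqrt b)/(\sqrt B+\sqrt b)$, and never more. The estimator of [3] can suffer this loss at arbitrarily large sample sizes (Theorem 1).
2. For CVaR, two are always enough. A pairwise estimator therefore achieves the rate of [3] over the whole convex hull (Theorem 2).
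3. Among continuous law-invariant coherent risk measures, two are enough if and only if the measure is a mean–CVaR combination or an expectile. We also find the exact number for every spectral risk measure (Theorem 3).

The third answer is the main result. It characterizes both families by a single property, without assuming smoothness, concavity under mixing, or a scoring function.

Section 2 fixes notation, and Section 3 formulates the problem over mixtures. Section 4 contains the results and their proofs. Section 5 concludes.

## 2 Preliminaries

### 2.1 Minimax Regret Optimization

Let $\mathcal X\subset\mathbb R^d$ be compact, let $\mathcal Y\subset\mathbb R$, and let $\mathcal F$ be a set of continuous functions on $\mathcal X$. The loss of $f$ at $z=(x,y)$ is $\ell(f,z)$. Training points $z_1,\dots,z_n$ are drawn independently from $P_0$. The test distributions are $dP_w=w\,dP_0$, where $w$ belongs to a known list $\mathcal W=\{w_1,\dots,w_m\}$ of densities. MRO [1] minimizes
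$$\max_{w\in\mathcal W}\Big\{\mathbb E_{P_w}\ell(f,z)-\inf_{g\in\mathcal F}\mathbb E_{P_w}\ell(g,z)\Big\}.$$

Write $\Delta_m$ for the probability simplex. For $\lambda\in\Delta_m$, put $w_\lambda=\sum_i\lambda_iw_i$, and likewise $\mu_\lambda=\sum_i\lambda_i\mu_i$ for laws $\mu_1,\dots,\mu_m$. We call $\lambda$ *$k$-sparse* if it has at most $k$ nonzero entries.

### 2.2 CVaR and Coherent Risk Measures

All laws on $\mathbb R$ below have bounded support. For $\alpha\in(0,1]$,
$$\mathrm{CVaR}_\alpha(\mu)=\min_{\tau\in\mathbb R}\Big\{\tau+\frac1\alpha\int(x-\tau)_+\,d\mu\Big\}.\tag{2.1}$$
As a minimum of affine functions, this is concave in $\mu$. If $\mu$ is supported in $[0,M]$, the minimum is attained in $[0,M]$, and
$$\mathrm{CVaR}_\alpha(\mu)=\int_0^M\min\{\mu((t,\infty))/\alpha,\,1\}\,dt.\tag{2.2}$$

A *coherent risk measure* is a monotone, subadditive, positively homogeneous functional $\rho$ on the bounded random variables of an atomless probability space, with $\rho(X+c)=\rho(X)+c$ for constants $c$. We consider law-invariant ones and regard them as functions of the law. By Kusuoka's theorem [14, 15],
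$$\rho(\mu)=\sup_{\sigma\in\Sigma}\int_{[0,1]}\mathrm{CVaR}_\alpha(\mu)\,\sigma(d\alpha)\tag{2.3}$$
for a set $\Sigma$ of probability measures, where $\mathrm{CVaR}_0$ is the essential supremum. Three families will be needed.

- A *mean–CVaR combination* is $(1-\gamma)\mathbb E+\gamma\,\mathrm{CVaR}_\alpha$, with $\gamma\in[0,1]$ and $\alpha\in(0,1)$.
- A *spectral risk measure* is $\int\mathrm{CVaR}_\alpha\,\sigma(d\alpha)$, for a probability measure $\sigma$ on $(0,1]$.
- The *expectile* $e_\beta(\mu)$, for $\beta\ge1$, is the root $c$ of $\int U_\beta(x-c)\,d\mu=0$, where $U_\beta(x)=\beta x_+-(-x)_+$. It is coherent [16].

## 3 CVaR-based MRO over Mixtures

Let $\rho^w(f)$ be the value of $\rho$ at the law of $\ell(f,z)$ under $P_w$. Define
$$\mathrm{Reg}_w(f)=\rho^w(f)-\inf_{g\in\mathcal F}\rho^w(g),\qquad \mathcal R_k(f)=\sup_{\lambda\ k\text{-sparse}}\mathrm{Reg}_{w_\lambda}(f).$$
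Thus $\mathcal R_1$ is the worst regret over the list, and $\mathcal R_\infty:=\mathcal R_m$ is the worst regret over its convex hull.

By a *problem* we mean a choice of $P_0,\ell,\mathcal F,\mathcal W$ satisfying Assumptions 1–3 below, for some values of the constants. The *mixture number* $h(\rho)$ is the least $k$ such that $\mathcal R_k(f)=\mathcal R_\infty(f)$ in every problem and for every $f\in\mathcal F$. It is infinite if no such $k$ exists.

For $\rho=\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1)$, write $\mathcal C^w(f)=\rho^w(f)$ and
$$\hat{\mathcal C}^w(f)=\min_{\tau\in[0,M]}\Big\{\tau+\frac1{n\alpha}\sum_{j=1}^nw(z_j)(\ell(f,z_j)-\tau)_+\Big\}.$$
In [3], $\tau$ ranges over $\mathbb R$. The two definitions agree whenever $\frac1n\sum_jw(z_j)\ge\alpha$. For an integer $K\ge1$, let
$$\mathcal W^{(K)}=\Big\{(1-t)w_i+tw_j:\ 1\le i,j\le m,\ t\in\{0,\tfrac1K,\dots,1\}\Big\}.$$
The *pairwise estimator* is
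$$\hat f_K\in\arg\min_{f\in\mathcal F}\max_{w\in\mathcal W^{(K)}}\Big\{\hat{\mathcal C}^w(f)-\inf_{g\in\mathcal F}\hat{\mathcal C}^w(g)\Big\}.\tag{3.1}$$
The choice $K=1$ gives the estimator of [3]. We assume the minimum is attained; an approximate minimizer only adds its tolerance to the bound.

## 4 Uniform Regret over Mixtures

The first three conditions are those of [3].

**Assumption 1** The loss takes values in $[0,M]$, and $|\ell(f,z)-\ell(g,z)|\le L|f(x)-g(x)|$ for $f,g\in\mathcal F$.

**Assumption 2** The finite list $\mathcal W$ contains the constant $1$, and $0<b\le w\le B$ for all $w\in\mathcal W$.

**Assumption 3** The covering numbers in the uniform norm satisfy $\ln\mathcal N(\mathcal F,\epsilon)\le C_\theta\epsilon^{-\theta}$ for all $\epsilon>0$, where $C_\theta,\theta>0$.

**Assumption 4** The risk measure $\rho$ is law-invariant and coherent, and
$$G(p):=\rho\big((1-p)\delta_0+p\delta_1\big)\to0\quad\text{as }p\downarrow0.$$

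Assumption 4 is what we mean by a continuous risk measure. It is the usual Lebesgue property [10], and all three families of Section 2.2 satisfy it.

### 4.1 The Regret Missed by the List

**Theorem 1** Let $\rho=\mathrm{CVaR}_\alpha$ and $\kappa=\dfrac{\sqrt B-\sqrt b}{\sqrt B+\sqrt b}$.

(a) Under Assumptions 1 and 2, every $f\in\mathcal F$ satisfies
$$\mathcal R_\infty(f)\le\mathcal R_1(f)+M\min\{\kappa,1-\alpha\}.$$

(b) Let $b<1<B$ and $0<\epsilon<M\kappa$. For every sufficiently small $\alpha$, there is a problem with $\mathcal F=\{f_1,f_2\}$ such that
$$\mathcal R_1(f_1)=0,\qquad\mathcal R_\infty(f_1)\ge M\kappa-\epsilon,\qquad\mathcal R_\infty(f_2)\le\epsilon.$$
Almost surely, the estimator of [3] returns $f_1$ for all large $n$.

**Proof** (a) Put $\phi(s)=\min\{s/\alpha,1\}$ for $s\ge0$, and $s_i(t)=P_{w_i}(\ell(f,z)>t)$. The benchmark $\inf_g\mathcal C^{w_\lambda}(g)$ is concave in $\lambda$. Hence (2.2) gives
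$$\mathrm{Reg}_{w_\lambda}(f)-\sum_i\lambda_i\mathrm{Reg}_{w_i}(f)\le\int_0^M\Big[\phi\Big(\sum_i\lambda_is_i(t)\Big)-\sum_i\lambda_i\phi(s_i(t))\Big]dt.$$
The integrand is at most the largest difference between $\phi$ and its chord on any interval containing all $s_i(t)$. On $[0,1]$ this difference is $1-\alpha$.

The $s_i(t)$ also lie in $[b\pi,B\pi]$, where $\pi=P_0(\ell(f,z)>t)$. On this interval the difference vanishes unless $b\pi<\alpha<B\pi$. In that case it is largest at $\alpha$, where it equals
$$\Big(1-\frac{b\pi}\alpha\Big)\frac{B\pi-\alpha}{(B-b)\pi}=\frac{B+b-\alpha/\pi-bB\pi/\alpha}{B-b}\le\frac{B+b-2\sqrt{bB}}{B-b}=\kappa.$$

(b) Take $\mathcal X=\{1,2,3\}$, $y=0$, the absolute loss, $f_1=(M-\epsilon)I_{\{1\}}$ and $f_2=MI_{\{2\}}$. With $\pi=\alpha/\sqrt{bB}$, let the list consist of
$$P_0=(\pi,\pi,1-2\pi),\quad P_1=(b\pi,b\pi,1-2b\pi),\quad P_2=(B\pi,\alpha,1-B\pi-\alpha).$$
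The density ratios at the first two points lie in $[b,B]$. Those at the third tend to $1$ as $\alpha\to0$, so Assumption 2 holds for small $\alpha$.

Under a distribution $P$, the two risks are $(M-\epsilon)\phi(P\{1\})$ and $M\phi(P\{2\})$. Each listed distribution has $\phi(P\{1\})=\phi(P\{2\})>0$, so $f_1$ is strictly better on the whole list. By the strong law of large numbers, the same is eventually true of the empirical risks, and the estimator then returns $f_1$.

Every mixture has $P\{1\}\ge P\{2\}$, so $\mathcal R_\infty(f_2)\le\epsilon$. Finally, let $P=(1-t)P_1+tP_2$ with $t=\sqrt b/(\sqrt B+\sqrt b)$. Then $P\{1\}=\alpha$ and $P\{2\}=(1-\kappa)\alpha$, so the regret of $f_1$ is $M\kappa-\epsilon$. ∎

### 4.2 Mixtures of Two Suffice for CVaR

We first reduce the question to finitely supported laws. Rounding a random variable by at most $\epsilon$ changes $\rho$ by at most $\epsilon$, which we use to pass back to general laws.

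**Lemma 1** Under Assumption 4, $\rho$ is continuous on the laws supported in any fixed finite set. Moreover $\rho\ge\mathbb E$, and
$$\rho\big((1-s)\mu+s\delta_a\big)\ge(1-s)\rho(\mu)+sa\qquad(a\in\mathbb R,\ 0\le s\le1).\tag{4.1}$$

**Proof** Suppose $\mu,\mu'$ are supported in a finite set of diameter $R$ and have total variation distance $p$. Couple them by $X,X'$ that differ with probability $p$. Then $X\le X'+RI_{\{X\ne X'\}}$, so $\rho(\mu)\le\rho(\mu')+RG(p)$. This gives continuity. The other two claims hold for each $\mathrm{CVaR}_\alpha$ by concavity in the law, and they pass to $\rho$ through (2.3). ∎

Consider the following property.

**(P$_k$)** For all $m$ and all finitely supported laws $\mu_1,\nu_1,\dots,\mu_m,\nu_m$, the function $D(\lambda)=\rho(\mu_\lambda)-\rho(\nu_\lambda)$ has a $k$-sparse maximizer on $\Delta_m$.

**Lemma 2** Under Assumption 4, $h(\rho)\le k$ if and only if (P$_k$) holds. If it fails, there is a problem with $k+1$ listed distributions and two predictors in which $\mathcal R_k(f)=0<\mathcal R_\infty(f)$ for some $f$.

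**Proof** Suppose (P$_k$) holds, and fix $f,g\in\mathcal F$. Apply it to the laws of their losses rounded to multiples of $\epsilon$, and let $\epsilon\to0$. The supremum of $\rho^{w_\lambda}(f)-\rho^{w_\lambda}(g)$ is then the same over $\Delta_m$ as over the $k$-sparse vectors. Taking the supremum over $g$ gives $\mathcal R_k(f)=\mathcal R_\infty(f)$.

Suppose (P$_k$) fails. Choose a maximizer $\lambda$ with smallest support and split that support into $k+1$ nonempty blocks. Within each block, mix the laws in proportion to $\lambda$. This gives a family with $m=k+1$ for which $\max D$ exceeds the maximum over the boundary of $\Delta_m$.

By continuity, the strict inequality survives when each $\mu_i$ is mixed with a small amount of their average, and likewise each $\nu_i$. So we may assume that the $\mu_i$ have a common support, and that the $\nu_i$ do too. Translate all the $\nu_i$ so that the boundary maximum is zero. Then apply one increasing affine map to bring all supports into $[0,M]$.

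Let the $i$-th distribution have $x\sim\mu_i\otimes\nu_i$ and $y=0$, and let $P_0$ be the first of them. Use the absolute loss, and let $f,g$ be the two coordinate functions. Assumptions 1–3 hold, and $\mathrm{Reg}_{w_\lambda}(f)=D(\lambda)_+$. ∎

The next proof uses the familiar count of nonzero coordinates at an extreme point of a moment set, cf. [17].

**Proposition 1** (a) If $\rho=\gamma_0\mathbb E+\sum_{j=1}^k\gamma_j\mathrm{CVaR}_{\alpha_j}$ is a convex combination with $\alpha_j\in(0,1)$, then $h(\rho)\le k+1$.

(b) Every expectile has $h(e_\beta)\le2$.

**Proof** We use Lemma 2. Let $\lambda^*$ maximize $D$.

(a) By (2.1), $\rho(\mu_\lambda)=\min_{\tau\in\mathbb R^k}\sum_i\lambda_iF_i(\tau)$ for finite convex functions $F_i$. Let $\tau^*$ be a minimizer for $\lambda^*$. By the sum rule for subdifferentials, there are $\xi_i\in\partial F_i(\tau^*)$ with $\sum_i\lambda_i^*\xi_i=0$. Consider the polytope
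$$Q=\Big\{\lambda\in\Delta_m:\sum_i\lambda_i\xi_i=0\Big\}\ni\lambda^*.$$
For every $\lambda\in Q$, the point $\tau^*$ is still a minimizer. Thus $\rho(\mu_\lambda)$ is affine on $Q$, while $\rho(\nu_\lambda)$ is concave. So $D$ is convex on $Q$ and is maximized at a vertex. Since $Q$ is defined by nonnegativity and $k+1$ equations, its vertices are $(k+1)$-sparse.

(b) Put $c=e_\beta(\mu_{\lambda^*})$ and $c'=e_\beta(\nu_{\lambda^*})$. On the polytope $\{\lambda\in\Delta_m:\int U_\beta(x-c)\,d\mu_\lambda=0\}$, minimize the linear function $\int U_\beta(x-c')\,d\nu_\lambda$. It vanishes at $\lambda^*$, so it is nonpositive at some vertex $\lambda$. This vertex is $2$-sparse, and it satisfies $e_\beta(\mu_\lambda)=c$ and $e_\beta(\nu_\lambda)\le c'$. ∎

**Theorem 2** Let $\rho=\mathrm{CVaR}_\alpha$. Under Assumptions 1–3, $\mathcal R_\infty=\mathcal R_2$ on $\mathcal F$. For $\epsilon\in(0,M]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
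$$\mathcal R_\infty(\hat f_K)\le\inf_{f\in\mathcal F}\mathcal R_\infty(f)+\frac M{\alpha K}+4\Lambda,$$
where
$$\Lambda=\frac B\alpha\left(4\epsilon+M\sqrt{\frac{C_\theta(L/\epsilon)^\theta+\ln(2m\lceil M/\epsilon\rceil/\delta)}{2n}}\right).$$

**Proof** The identity follows from Proposition 1(a) with $k=1$. By (2.2), $\mathcal C^{(1-t)w_i+tw_j}(f)$ is $(M/\alpha)$-Lipschitz in $t$, so the regret is $(2M/\alpha)$-Lipschitz. Every $t\in[0,1]$ is within $1/(2K)$ of the grid. Therefore
$$\mathcal R_\infty(f)\le\max_{w\in\mathcal W^{(K)}}\mathrm{Reg}_w(f)+\frac M{\alpha K}.\tag{4.2}$$

Take an $(\epsilon/L)$-net of $\mathcal F$ and an $\epsilon$-net of $[0,M]$ with $\lceil M/\epsilon\rceil$ points. Each function $w_i(z)(\ell(f,z)-\tau)_+$ lies in $[0,BM]$. It changes by at most $2B\epsilon$ when $(f,\tau)$ is moved to the nets. By Hoeffding's inequality [18] and a union bound, with probability at least $1-\delta$ its empirical and true means differ by at most $\alpha\Lambda$, for all $i$, $f$ and $\tau\in[0,M]$.

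This difference is linear in the weight, so the same bound holds for every $w_\lambda$. Hence $|\hat{\mathcal C}^{w_\lambda}(f)-\mathcal C^{w_\lambda}(f)|\le\Lambda$, and empirical and true regrets differ by at most $2\Lambda$. By (3.1), every $f\in\mathcal F$ satisfies
$$\max_{w\in\mathcal W^{(K)}}\mathrm{Reg}_w(\hat f_K)\le\mathcal R_\infty(f)+4\Lambda.$$
Combining this with (4.2) proves the claim. ∎

With $\epsilon=Mn^{-1/(2+\theta)}$ and $K=\lceil n^{1/(2+\theta)}\rceil$, the excess is of order
$$\frac B\alpha\Big(n^{-\frac1{2+\theta}}+\sqrt{\ln(m/\delta)/n}\Big).$$
This is the rate of Theorem 1 in [3], now valid over all mixtures; we have not tried to optimize it. The estimator needs at most $m^2(K+1)$ benchmark minimizations, whereas a grid of the same mesh on the simplex has $\binom{K+m-1}{m-1}$ points. When $\mathcal F$ and the loss are convex, these minimizations and (3.1) are convex programs.

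### 4.3 The Risk Measures for Which Two Suffice

We now prove a converse to Proposition 1. Assumption 4 is in force. The words concave, convex and quasi-convex refer to mixtures of finitely supported laws. The first step shows that the benchmark can imitate any linear function of $\lambda$.

**Lemma 3** Suppose (P$_k$) holds. For finitely supported $\mu_1,\dots,\mu_m$ and any $c\in\mathbb R^m$, the function $\rho(\mu_\lambda)-c\cdot\lambda$ has a $k$-sparse maximizer.

**Proof** The function $G$ is nondecreasing, hence differentiable almost everywhere. Choose a point of differentiability $p\in(0,1)$ with $G(p)<1$. By (4.1), $G(p')-G(p)\ge(p'-p)(1-G(p))$ for $p'>p$, so $G'(p)>0$.

For small $\epsilon>0$, let $\xi_i$ be Bernoulli with parameter $p+\epsilon c_i$, and let $\nu_i$ be the law of $(\xi_i-G(p))/(\epsilon G'(p))$. Then
$$\rho(\nu_\lambda)=\frac{G(p+\epsilon\,c\cdot\lambda)-G(p)}{\epsilon G'(p)}\longrightarrow c\cdot\lambda$$
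uniformly on $\Delta_m$. Apply (P$_k$) and let $\epsilon\to0$, using compactness of the set of $k$-sparse vectors. ∎

We will twice use the following fact. For a continuous function $\varphi$ on $[0,1]$, the function $su-\varphi(u)$ has a unique maximizer for all but countably many $s$. Indeed, each maximizer is a subgradient of the convex function $s\mapsto\max_u\{su-\varphi(u)\}$.

**Proposition 2** Suppose (P$_2$) holds, and let $\varrho$ be either $\rho$ or $-\rho$. Then $\varrho$ is concave or quasi-convex.

**Proof** Exchanging the $\mu_i$ with the $\nu_i$ shows that (P$_2$) also holds for $-\rho$. Suppose $\varrho$ is neither concave nor quasi-convex. Each failure supplies one direction, and we combine the two into a triangle with no maximizer on its boundary.

*Step 1: the first direction.* There is a segment $\nu^u=(1-u)\nu^0+u\nu^1$ on which $\varphi(u)=\varrho(\nu^u)$ falls strictly below its chord somewhere. For $s$ near the slope of that chord, $\chi(u)=su-\varphi(u)$ has no maximizer at $0$ or $1$. Fix such an $s\ne0$ for which $\chi$ has a unique maximizer $u_0\in(0,1)$.

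*Step 2: the second direction.* There are laws $\mu^0,\mu^1$ such that the maximum of $\varrho$ on the segment between them exceeds both endpoint values. Let $a$ exceed all their atoms by at least $2$, and put
$$\mu^{t,v}=(1-v)\big[(1-t)\mu^0+t\mu^1\big]+v\delta_a,\qquad H(v)=\max_{0\le t\le1}\varrho(\mu^{t,v}).$$
By continuity, there is $\bar v\in(0,1)$ such that, for $v\in[0,\bar v]$, this maximum is not attained at $t\in\{0,1\}$ and $\rho(\mu^{t,v})\le a-1$ for all $t$. Apply (4.1) with mixing weight $(v'-v)/(1-v)$ to get
$$\rho(\mu^{t,v'})-\rho(\mu^{t,v})\ge v'-v\qquad(0\le v<v'\le\bar v).$$
So $H$ is monotone on $[0,\bar v]$, and its difference quotients have modulus at least $1$. It therefore has a finite nonzero derivative at some $v_0\in(0,\bar v)$. Let $t_0\in(0,1)$ attain $H(v_0)$. By continuity, there is $\eta\in(0,1/2)$ with
$$\varrho(\mu^{t,v})\le H(v_0)-\eta\quad\text{whenever }\min\{t,1-t\}\le\eta\text{ and }|v-v_0|\le\eta.\tag{4.3}$$

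*Step 3: matching the slopes.* For small $\epsilon>0$, let
$$v(u)=v_0+\epsilon s(u-u_0)/H'(v_0).$$
Let $[t,u]$ denote the pair consisting of $\mu^{t,v(u)}$ and the image of $\nu^u$ under $x\mapsto\epsilon x$. By homogeneity, the difference of their $\varrho$-values is
$$D[t,u]=\varrho(\mu^{t,v(u)})-\epsilon\varphi(u).$$
Bound the first term by $H(v(u))$ and expand $H$ at $v_0$. Uniformly on $[0,1]^2$, this gives
$$D[t,u]-D[t_0,u_0]\le\epsilon\big(\chi(u)-\chi(u_0)\big)+o(\epsilon).\tag{4.4}$$
Mixtures of these pairs have the same form. Namely, $(1-r)[t,u]+r[t',u']=[\tilde t,\tilde u]$, where
$$\tilde u=(1-r)u+ru',\qquad\tilde t=t+r\,\frac{1-v(u')}{1-v(\tilde u)}\,(t'-t).\tag{4.5}$$
For small $\epsilon$, the fraction in (4.5) is at most $2$.

*Step 4: the triangle.* Independently of $\epsilon$, choose $u_1\in(0,u_0)$ so close to $u_0$ that $u_2:=u_1+\frac\eta2(1-u_1)>u_0$. Consider the triangle with vertices
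$$[0,u_1],\qquad[1,u_1],\qquad[t_0,1].$$
By (4.5) it contains $[t_0,u_1]$, and hence $[t_0,u_0]$.

On the edge joining the first two vertices, $u=u_1$. On either other edge, let $r$ be the weight of $[t_0,1]$. If $r\ge\eta/2$, then $u\ge u_2$. If $r\le\eta/2$, then $\min\{t,1-t\}\le\eta$.

The maximum of $\chi$ on $\{u_1\}\cup[u_2,1]$ is strictly below $\chi(u_0)$. So in the first two cases, (4.4) gives $D[t,u]<D[t_0,u_0]$ for all small $\epsilon$. In the last case, (4.3) gives $D[t,u]-D[t_0,u_0]\le-\eta+O(\epsilon)$. These estimates are uniform. Thus, for small $\epsilon$, no boundary point is a maximizer, contradicting (P$_2$). ∎

**Proposition 3** If (P$_2$) holds and $\rho$ is concave, then $\rho$ is a mean–CVaR combination.

**Proof** Put $d(p)=G(p)-p$. This function is continuous, concave and nonnegative, and $d(0)=d(1)=0$.

*Step 1: $G$ determines $\rho$.* Let $T\subset\mathbb R$ be finite. Call $\psi:T\to\mathbb R$ *admissible* if
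$$\rho(\mu)\le\int\big(x+\psi(x)\big)\,d\mu\tag{4.6}$$
for every law $\mu$ on $T$ with at most two atoms. For $x<y$ we have $\rho((1-p)\delta_x+p\delta_y)=x+(y-x)G(p)$. So admissibility means that $\psi\ge0$ and
$$(1-p)\psi(x)+p\psi(y)\ge(y-x)d(p)\qquad(x<y\text{ in }T,\ 0\le p\le1).\tag{4.7}$$

By Lemma 3 applied to point masses, an admissible $\psi$ satisfies (4.6) for every law on $T$. A continuous concave function is the infimum of its affine majorants. Hence $\rho(\mu)$ is the infimum of the right side of (4.6) over admissible $\psi$. It follows that two concave risk measures satisfying Assumption 4 and (P$_2$) coincide if they have the same $G$.

In particular, $d\equiv0$ gives $\rho=\mathbb E$. From now on assume $d\not\equiv0$, so that $d>0$ on $(0,1)$. For $u,v>0$, define
$$N(u,v)=\min_{0<p<1}\frac{(1-p)u+pv}{d(p)}.$$
The minimum is attained because $d$ vanishes at the endpoints. The function $N$ is positive, concave, homogeneous of degree one, and nondecreasing in each variable. By (4.7), a positive $\psi$ is admissible exactly when
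$$N(\psi(x),\psi(y))\ge y-x\qquad(x<y\text{ in }T).\tag{4.8}$$
The next two steps show that $N$ is linear.

*Step 2: a configuration of four points.* Suppose $N$ is not linear. Then there is $r_0>0$ such that $r\mapsto N(1,r)$ is affine on no neighborhood of $r_0$. Choose points of differentiability $r_1<r_0<r_2$ close to $r_0$, and put
$$(u_i,v_i)=(r_i^{-1/2},r_i^{1/2}),\qquad l_i=N(u_i,v_i).$$
The points $(u_1,v_2)$ and $(u_2,v_1)$ lie on the same ray. Also, $N(1,\cdot)$ lies strictly above its chord on $(r_1,r_2)$. Homogeneity therefore gives
$$N(u_1,v_2)+N(u_2,v_1)=N(u_1+u_2,v_1+v_2)>l_1+l_2.$$
So we can choose $s$ with
$$l_1-N(u_2,v_1)<s<N(u_1,v_2)-l_2.\tag{4.9}$$

Set $x_1=0$, $y_1=l_1$, $x_2=s$ and $y_2=s+l_2$. Since $u_2<u_1$ and $v_1<v_2$, we have $N(u_2,v_1)\le\min\{l_1,l_2\}$. Hence $x_2>x_1$ and $y_2>y_1$. As $r_1,r_2\to r_0$, both $x_2-x_1$ and $y_2-y_1$ tend to zero, while $l_1$, $N(u_1,u_2)$ and $N(v_1,v_2)$ have positive limits. So we may fix $r_1,r_2$ with
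$$x_1<x_2<y_1<y_2,\qquad N(u_1,u_2)>x_2-x_1,\qquad N(v_1,v_2)>y_2-y_1.$$

On $T=\{x_1,x_2,y_1,y_2\}$, define $\psi(x_i)=u_i$ and $\psi(y_i)=v_i$. Then (4.8) is an equality for the pairs $(x_1,y_1)$ and $(x_2,y_2)$. It is strict for the other four pairs, by (4.9) and the last display.

*Step 3: an isolated maximum.* Let $p_i\in(0,1)$ attain the minimum defining $N(u_i,v_i)$. Since $N$ is differentiable there,
$$\nabla N(u_i,v_i)=(1-p_i,\,p_i)/d(p_i).$$
For $q\in[0,1]^2$, put
$$\mu^q=\frac12\sum_{i=1}^2\big[(1-q_i)\delta_{x_i}+q_i\delta_{y_i}\big],\qquad J(q)=\rho(\mu^q)-\int\big(x+\psi(x)\big)\,d\mu^q.$$
Each law $(1-p_i)\delta_{x_i}+p_i\delta_{y_i}$ gives equality in (4.6). By concavity, $J(p_1,p_2)\ge0$.

If $q_i\ne p_i$ for some $i$, then $(1-q_i,q_i)$ and $\nabla N(u_i,v_i)$ are linearly independent. Choose $\zeta\in\mathbb R^2$ with
$$\nabla N(u_i,v_i)\cdot\zeta>0>(1-q_i,q_i)\cdot\zeta,$$
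and add a small positive multiple of $\zeta$ to $(\psi(x_i),\psi(y_i))$. All six inequalities (4.8) still hold, so the new function is admissible. Its integral against $\mu^q$ is strictly smaller, so Step 1 gives $J(q)<0$.

Thus $(p_1,p_2)$ is the unique maximizer of $J$. Take a triangle in $(0,1)^2$ containing it in its interior. Since $\mu^q$ is affine in $q$, Lemma 3 gives a maximizer on the boundary of this triangle. This contradiction proves that $N$ is linear.

*Step 4: identifying $\rho$.* Write $N(u,v)=c_1u+c_2v$ with $c_1,c_2\ge0$. The function $d$ is the infimum of its positive affine majorants. Therefore, for $0<p<1$,
$$d(p)=\inf\{(1-p)u+pv:\ u,v>0,\ N(u,v)\ge1\}=\min\Big\{\frac{1-p}{c_1},\frac p{c_2}\Big\},$$
with the convention $1/0=\infty$. Continuity of $d$ at the endpoints forces $c_1,c_2>0$, and monotonicity of $G$ forces $c_1\ge1$. With $\gamma=1/c_1$ and $\alpha=c_2/(c_1+c_2)$, we obtain
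$$G(p)=(1-\gamma)p+\gamma\min\{p/\alpha,1\}.$$
The risk measure $(1-\gamma)\mathbb E+\gamma\,\mathrm{CVaR}_\alpha$ has this same $G$. It is concave and satisfies (P$_2$) by Proposition 1. By Step 1 it equals $\rho$. ∎

The remaining case uses a known characterization.

**Lemma 4** ([8–10]) Let $\rho$ satisfy Assumption 4. Suppose that, for boundedly supported laws, $\rho(\mu)=\rho(\nu)$ implies $\rho((1-t)\mu+t\nu)=\rho(\mu)$ for all $t\in[0,1]$. Then $\rho=e_\beta$ for some $\beta\ge1$.

We can now state the main result.

**Theorem 3** Let $\rho$ satisfy Assumption 4.

(a) $h(\rho)=1$ if and only if $\rho=\mathbb E$.

(b) $h(\rho)\le2$ if and only if $\rho$ is a mean–CVaR combination or an expectile. For every other $\rho$, there is a problem with three listed distributions and two predictors in which one predictor is optimal under every mixture of two, but not under some mixture of all three.

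(c) If $\rho=\int\mathrm{CVaR}_\alpha\,\sigma(d\alpha)$ is spectral, then
$$h(\rho)=1+|\operatorname{supp}\sigma\cap(0,1)|,$$
where the value may be infinite.

**Proof** (a) The mean satisfies (P$_1$) by linearity. Conversely, Lemma 3 with $k=1$, $\mu_i=\delta_{x_i}$ and $c_i=x_i$ gives $\rho\le\mathbb E$ on finitely supported laws. Lemma 1 and rounding give $\rho=\mathbb E$.

(b) Sufficiency is Proposition 1. For necessity, Lemma 2 gives (P$_2$). If $\rho$ is concave, Proposition 3 applies.

Suppose $\rho$ is not concave. By Proposition 2, it is quasi-convex. It cannot be convex: as in [13], decomposing a law into point masses would give $\rho\le\mathbb E$, so $\rho$ would be the mean, which is concave. Thus $-\rho$ is not concave either, and Proposition 2 shows that $-\rho$ is quasi-convex. Consequently,
$$\min\{\rho(\mu),\rho(\nu)\}\le\rho((1-t)\mu+t\nu)\le\max\{\rho(\mu),\rho(\nu)\}$$
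for finitely supported laws, and by rounding for all boundedly supported laws. Lemma 4 shows that $\rho$ is an expectile. The assertion about three distributions follows from Lemma 2.

(c) The upper bound is Proposition 1(a). For the lower bound, suppose the support of $\sigma$ contains $k\ge1$ points of $(0,1)$. Choose disjoint closed intervals $I_1,\dots,I_k\subset(0,1)$, ordered from right to left, with these points in their interiors.

The concave function $G$ has right derivative $\int_{(p,1]}\alpha^{-1}\sigma(d\alpha)$, so it is not affine on any $I_j$. There is therefore an open interval of slopes $c$ for which all maximizers of $G(p)-cp$ on $[0,1]$ lie in $I_j$. Choose such a slope $c_j$ with a unique maximizer $p_j$.

For a law $\mu$ on $\{0,\dots,k\}$, put $S_j=\mu\{j,\dots,k\}$. Integrating (2.2) against $\sigma$ gives
$$\rho(\mu)-\sum_{j=1}^kc_jS_j=\sum_{j=1}^k\big[G(S_j)-c_jS_j\big].$$
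The unique maximizer has $S_j=p_j$ for all $j$. Since $1>p_1>\dots>p_k>0$, it has $k+1$ atoms. Lemma 3 applied to $\delta_0,\dots,\delta_k$ shows that (P$_k$) fails, so $h(\rho)\ge k+1$. ∎

Theorem 3 shows that the reduction to pairs in Theorem 2 is exceptional. An average of two CVaRs at distinct levels in $(0,1)$ already needs mixtures of three. A spectral measure whose $\sigma$ has a density admits no finite number. The mean–semideviation $\mathbb EX+c\,\mathbb E(X-\mathbb EX)_+$, with $0<c\le1$, needs at least three. Indeed, its function $G(p)=p+cp(1-p)$ is neither piecewise linear nor of the expectile form $\beta p/(1-p+\beta p)$.

The continuity in Assumption 4 cannot be dropped. Under Assumption 2, the essential supremum of a loss is the same for all mixtures. So a proper convex combination of $\mathrm{CVaR}_0$ and $\mathrm{CVaR}_\alpha$ also has mixture number at most two, although it belongs to neither family.

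## 5 Conclusion

A CVaR regret guarantee on a list of shifts does not extend to their mixtures, and we found the sharp constant for the possible loss. Adding mixtures of two shifts removes this loss at the same convergence rate. Among continuous law-invariant coherent risk measures, the same repair works exactly for mean–CVaR combinations and expectiles. We determined the mixture number of every spectral risk measure. Classifying the non-spectral measures with a given mixture number above two remains open.
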